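# When can a well-tuned learning curve go back up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal regularization is widely expected to remove double descent, and the learning curve of tuned kernel ridge regression is commonly read off the spectrum of the kernel. We determine when these expectations are justified for kernels with constant leverage scores, such as invariant kernels on the torus, the sphere or the hypercube. With $n$ samples and noise variance $\varepsilon^2$, the answer changes at the level $\varepsilon^2/\sqrt n$. Once the tuned risk is small compared with this level, it is asymptotically equal to an explicit spectral formula, and it can never rise again by more than a factor $1+o(1)$. From a constant multiple of the same level, it can climb back to order $\varepsilon^2$, even with isotropic features. We also describe the transitory regimes that can occur below the threshold: they are the curves whose log-log slope lies between $-2$ and $0$.

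## 1 Introduction

Convergence rates describe the end of a learning curve. Cabannes and Vigogna [1] argue that practice takes place earlier, in *transitory regimes* where the curve can look quite different. For kernel ridge regression on the torus, they minimize a bias-variance formula over the hyperparameters and obtain "fast then slow" and "slow then fast" profiles. They also observe peaks when the sample size is near the effective dimension, which they propose to avoid by tuning.

This paper asks which profiles remain possible after tuning. Minimizing the bias-variance formula does not settle the question. That formula describes the high-sample regime, whereas the best regularizer may lie far inside the low-sample regime. There, a few nearly coincident inputs can reveal a function long before the spectrum suggests that it is learnable. We show that this happens, that the gain can be lost when more samples arrive, and that it has a universal limit.

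**Related work.** Nakkiran et al. [2] prove that tuned ridge regression is monotone in $n$ for isotropic Gaussian inputs. They also give a heteroscedastic example in which two samples are worse than one. Patil and Du [3] prove monotonicity in proportional asymptotics, for linear images of vectors with independent entries.

Spectral predictions based on an effective regularizer appear in [4, 5]. They have been proved under independence, concentration or hypercontractivity assumptions on the eigenfunctions [6, 7, 8], and they can fail when the regularizer is weak [9, 10]. Barzilai and Shamir [11] give upper bounds under conditions close to ours. The two-sided estimate of [1] uses two technical assumptions and is sharp when the effective dimension is $o(n^{1/3})$.

Our lower bound covers every regularizer. It needs no spectral decay, spectral gap, source condition or concentration of the kernel matrix. To our knowledge, the threshold $\varepsilon^2/\sqrt n$ has not been identified before.

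**Contributions.**

- We construct tuned learning curves that fall to $O(\varepsilon^2/\sqrt n)$ and return to order $\varepsilon^2$. Unbounded rebounds also occur on the torus.
- We prove that no such rebound starts below a small multiple of $\varepsilon^2/\sqrt n$, and we compute the tuned risk there with universal error terms.
- We classify the transitory regimes below this level, up to constant factors.

## 2 The Significance of the Level $n^{-1/2}$

This section defines tuned learning curves, gives two examples of rebounds, and shows that the first one is extremal. Throughout, $n\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.1 Tuned Learning Curves

**Assumption 1 (Homoscedastic samples).** The pairs $(X_i,Y_i)$ are i.i.d., with $X_i\sim\rho$ and $Y_i=f^*(X_i)+\xi_i$. Here $f^*\in L^2(\rho)$, $\mathbb E[\xi_i\mid X_i]=0$ and $\mathbb E[\xi_i^2\mid X_i]=\varepsilon^2>0$.

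Let $k$ be a nonzero kernel, with reproducing kernel Hilbert space $\mathcal F$ and integral operator $K$ on $L^2(\rho)$.

**Assumption 2 (Homogeneity).** We have $k(x,y)=\sum_m\mu_me_m(x)e_m(y)$ for all $x,y$, with $\mu_m>0$ and $(e_m)$ orthonormal in $L^2(\rho)$. For each $\mu$, the function $x\mapsto\sum_{m:\mu_m=\mu}e_m(x)^2$ is constant.

In words, leverage scores do not depend on $x$. This holds for every continuous kernel that is invariant under a transitive action of a compact group, with $\rho$ the invariant measure. By the *torus setting* we mean the case studied in [1]: a continuous translation-invariant kernel on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with uniform inputs.

For $\lambda>0$, consider the estimator and its excess risk given the inputs,
$$
f_{n,\lambda}=\operatorname*{argmin}_{f\in\mathcal F}\frac1n\sum_{i=1}^n(f(X_i)-Y_i)^2+\lambda\|f\|_{\mathcal F}^2,\qquad
Q_{n,\lambda}=\mathbb E\big[\|f_{n,\lambda}-f^*\|_{L^2(\rho)}^2\,\big|\,X_1,\dots,X_n\big].
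$$
We use two versions of the tuned learning curve,
$$
R_n=\inf_{\lambda>0}\mathbb E\min\{Q_{n,\lambda},\varepsilon^2\}\ \le\ R_n^+=\inf_{\lambda>0}\mathbb E\,Q_{n,\lambda}.
$$
The cap in $R_n$ prevents very rare, nearly singular designs from dominating the average. All our lower bounds and examples hold for both versions. In the torus setting, so do the upper bounds below the threshold.

### 2.2 Rebounds

The first example has one categorical input with $D$ levels and one binary input.

**Theorem 1 (Rebound from $n^{-1/2}$).** Let $D\ge3$, let $\rho$ be uniform on $\mathbb Z_D\times\{\pm1\}$, and set
$$
k((u,z),(u',z'))=\mathbf 1_{u=u'}+\mu zz',\qquad 0<\mu\le1/D,\qquad f^*(u,z)=\varepsilon z.
$$
Under Assumption 1,
$$
R_n^+\le C\varepsilon^2\Big(\frac D{n^2}+\frac nD\Big)\quad\text{for }n\le D,\qquad\text{and}\qquad R_D\ge c\varepsilon^2 .
$$
In particular, $R_n^+\le C\varepsilon^2/\sqrt n$ at $n=\lceil D^{2/3}\rceil$.

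This kernel is homogeneous and the model is well specified. For $\mu=1/D$ the features are isotropic, so isotropy alone does not suffice for the monotonicity proved in [2].

**Theorem 2 (Rebound on the torus).** On $\mathbb T^2$ with uniform inputs, and for $D\ge3$, set
$$
k(x,y)=\sum_{j\in\mathbb Z}e^{-D|x_1-y_1+j|}+\frac{\cos2\pi(x_2-y_2)}D,\qquad f^*(x)=\sqrt2\,\varepsilon\cos2\pi x_2 .
$$
Under Assumption 1, $R_n^+\le C\varepsilon^2(\log D)^{-1/3}$ at $n=\lceil D(\log D)^{-1/3}\rceil$, whereas $R_D\ge c\varepsilon^2$.

*Proof sketch (details in Appendix B.2).* In Theorem 1, about $n^2/D$ pairs of samples share a level. Comparing labels within these pairs estimates the coefficient of $z$ with variance of order $\varepsilon^2D/n^2$. This is the classical within estimator of panel data, and ridge regression reproduces it as $\lambda\to0$. It also fits the noise on every observed level, at a cost of order $\varepsilon^2n/D$. At $n=D$, any regularizer that suppresses this noise suppresses the signal too. In Theorem 2, close neighbors in $x_1$ play the role of the pairs.

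### 2.3 A Point of No Return

**Theorem 3 (No return).** Under Assumptions 1 and 2, suppose that $R_n\le\delta\varepsilon^2/\sqrt n$ for some $n$ and some $0<\delta\le c$. Set $\gamma=C(\sqrt\delta+n^{-1/10})$. Then, for every $n'\ge n$,
$$
\frac1{1+\gamma}\Big(\frac n{n'}\Big)^2R_n\ \le\ R_{n'}\ \le\ (1+\gamma)R_n .
$$
In the torus setting, the same statement holds with $R^+$ in place of $R$.

A hypothesis at one sample size thus constrains the whole future of the curve, with constants that do not depend on the dimension, the kernel or the target. By Theorem 1, the conclusion fails when $\delta$ is a large constant. Without homogeneity, a rebound can start from order $\varepsilon^2/n$ (Appendix B.2).

## 3 Exact Picture Below the Threshold

Theorem 3 follows from a formula for the tuned risk. This section states the formula and uses it to describe the possible profiles.

### 3.1 Core Estimate

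For $\kappa>0$, the effective dimensions and the bias of [1] are
$$
\mathcal N_a(\kappa)=\sum_m\Big(\frac{\mu_m}{\mu_m+\kappa}\Big)^a,\qquad
\mathcal S(\kappa)=\|\kappa(K+\kappa)^{-1}f^*\|_{L^2(\rho)}^2 .
$$
Call $\kappa$ *admissible at $n$* if $\mathcal N_1(\kappa)\le n$, and define
$$
A(n,\kappa)=\frac{\varepsilon^2\mathcal N_2(\kappa)}n+\mathcal S(\kappa),\qquad
A_n=\inf_{\kappa\text{ admissible at }n}A(n,\kappa).
$$

**Theorem 4 (Tuned risk).** Under Assumptions 1 and 2, the following hold.

1. For every $\delta>0$,
$$R_n\ge\min\Big\{(1-C\sqrt\delta)A_n,\ \frac{\delta\varepsilon^2}{\sqrt n}\Big\}.$$
2. If $\theta\in[1/n,1]$ and $A_n\le c\theta^4\varepsilon^2/\log^2n$, then $R_n\le(1+C\theta)A_n$.
3. In the torus setting, if $A_n\le c\varepsilon^2/\sqrt n$, then $R_n^+\le(1+Cn^{-1/10})A_n$.

In particular, $R_n=(1+o(1))A_n$ along any sequence of problems with $n\to\infty$ in which either quantity is $o(\varepsilon^2/\sqrt n)$.

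*Proof sketch (details in Appendix A).* We apply the regularized kernel matrix to a sampled function and isolate two fluctuation terms. Homogeneity gives their second moments. For the lower bound, we arrange that the inverse of the matrix meets these terms only through the estimator itself. If the estimator has variance $\varepsilon^2V$, the error is governed by $V\mathcal N_2$. The same identity gives $\mathcal N_2\lesssim nV$, so the error is small when $nV^2$ is small. For the upper bound, we increase the regularizer slightly, which controls the inverse.

The minimum in part 1 is necessary. In Theorem 1, admissibility forces $\mu/(\mu+\kappa)\le n/D$, hence $A_n\ge(1-n/D)^2\varepsilon^2$. At $n=\lceil D^{2/3}\rceil$, the spectral formula therefore overestimates the tuned risk by a factor of order $\sqrt n$.

### 3.2 Scope

The proofs treat one kernel at a time, with universal constants. Theorems 3 and 4 therefore remain true when the infima defining $R_n$, $R_n^+$ and $A_n$ also run over any family of kernels satisfying their hypotheses. This covers the joint tuning of bandwidth and regularizer in [1].

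Below the threshold, minimizing the bias-variance formula is thus correct once the constraint $\mathcal N_1\le n$ is added. The constraint reflects self-induced regularization [6]: many small eigenvalues act together as a ridge penalty that cannot be tuned away.

### 3.3 Classification of Transitory Regimes

Theorem 3 confines the log-log slope to $[-2,0]$. On a finite horizon, and a logarithmic factor above the parametric rate, there is no other restriction.

**Theorem 5 (Attainable profiles).** Let $2\le n_0\le n_1$. Let $g:[n_0,n_1]\to(0,\infty)$ be nonincreasing, with $t\mapsto t^2g(t)$ nondecreasing and
$$
\frac{\log t}t\le g(t)\le\frac c{\sqrt t}.
$$
There are a translation-invariant kernel on $\mathbb T$ and a trigonometric polynomial $f^*$ such that, under Assumption 1 with uniform inputs,
$$
R_n\asymp R_n^+\asymp\varepsilon^2g(n)\qquad\text{for all integers }n\in[n_0,n_1].
$$

The proof is in Appendix B.3. It allows arbitrary alternations of the two profiles of [1]. It also allows episodes of decay faster than $1/n$. The unconstrained formula cannot produce these, because $n\inf_{\kappa>0}A(n,\kappa)$ is nondecreasing.

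## 4 Conclusion

For homogeneous kernels, tuned ridge regression can beat its spectral prediction by a large factor, but only down to a risk of order $\varepsilon^2/\sqrt n$. Above this level, more data can undo the gain. Well below it, the eigenvalues and the coefficients of the target determine the learning curve, and the progress made is permanent.

**Future work.** The threshold is sharp over homogeneous kernels, but we have not determined it for the torus alone, where Theorems 2 and 3 leave a gap. Our results also concern oracle tuning. It would be useful to know whether cross-validation follows the rebounds.

## References

[1] V. Cabannes, S. Vigogna. How many samples are needed to leverage smoothness? NeurIPS, 2023.

[2] P. Nakkiran, P. Venkat, S. Kakade, T. Ma. Optimal regularization can mitigate double descent. ICLR, 2021.

[3] P. Patil, J.-H. Du. Generalized equivalences between subsampling and ridge regularization. NeurIPS, 2023.

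[4] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Kernel alignment risk estimator: risk prediction from training data. NeurIPS, 2020.

[5] A. Canatar, B. Bordelon, C. Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. Nature Communications, 2021.

[6] S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. Appl. Comput. Harmon. Anal., 2022.

[7] C. Cheng, A. Montanari. Dimension free ridge regression. Ann. Statist., 2024.

[8] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

[9] U. Tomasini, A. Sclocchi, M. Wyart. Failure and success of the spectral bias prediction for kernel ridge regression: the case of low-dimensional data. arXiv:2202.03348.

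[10] T. S. Cheng, A. Lucchi, A. Kratsios, D. Belius. A comprehensive analysis on the learning curve in kernel ridge regression. arXiv:2410.17796.

[11] D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. ICML, 2024.

[12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[13] F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. St. Petersburg Math. J., 1994.

[14] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. Ann. Statist., 2022.

## A Proofs for Homogeneous Kernels

We write $\|\cdot\|$ for the $L^2(\rho)$ norm and for operator norms, and $|\cdot|$ for the Euclidean norm. Let $Su=(u(X_i))_{i\le n}$ and $\|u\|_n=|Su|/\sqrt n$. Define
$$
M=(k(X_i,X_j))_{ij}+n\lambda I,\qquad Wy=\sum_i(M^{-1}y)_i\,k(\cdot,X_i).
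$$
The map $W:\mathbb R^n\to L^2(\rho)$ sends the labels to the estimator. Its adjoint is $W^*=M^{-1}SK$, and $P=K-WSK$ is self-adjoint. With $h=WSf^*-f^*$ and $v_m=W^*e_m=\mu_mM^{-1}Se_m$, Assumption 1 gives
$$
Q_{n,\lambda}=\|h\|^2+\varepsilon^2\|W\|_{\rm HS}^2,\qquad\|W\|_{\rm HS}^2=\sum_m|v_m|^2 .
$$
For every design, $\|W\|_{\rm HS}$ is nonincreasing in $\lambda$.

As in [4, 5], we relate $\lambda$ to an effective regularizer $\kappa$ by
$$
\lambda=\kappa\,(1-\mathcal N_1(\kappa)/n).\tag{1}
$$
This is a continuous increasing bijection from $\{\kappa>0:\mathcal N_1(\kappa)<n\}$ onto $(0,\infty)$. Put
$$
\ell_m=\frac{\mu_m}{\mu_m+\kappa},\qquad L=K(K+\kappa)^{-1},\qquad r=f^*-Lf^*,
$$
so that $\mathcal S(\kappa)=\|r\|^2$. The operator $L$ has kernel $L(x,y)=\sum_m\ell_me_m(x)e_m(y)$. By homogeneity, for every $x$,
$$
L(x,x)=\mathcal N_1,\qquad\|L(\cdot,x)\|^2=\sum_m\ell_m^2e_m(x)^2=\mathcal N_2 .\tag{2}
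$$
For $b\ge1$ we also have
$$
\mathcal N_1(b\kappa)\le\frac{\mathcal N_1(\kappa)+(b-1)\mathcal N_2(\kappa)}b,\qquad
\mathcal N_2(b\kappa)\le\mathcal N_2(\kappa),\qquad
\mathcal S(b\kappa)\le b^2\mathcal S(\kappa).\tag{3}
$$
The first inequality follows from $\ell/(\ell+b(1-\ell))\le\ell\,(\ell+(1-\ell)/b)$, which is convexity of $1/x$.

### A.1 The Basic Identity

For $u\in L^2(\rho)$, define $p(u)\in L^2(\rho)$ and $q(u)\in\mathbb R^n$ by
$$
p(u)=\frac1n\sum_ju(X_j)L(\cdot,X_j)-Lu,\qquad
q(u)_i=\frac1n\sum_{j\ne i}u(X_j)L(X_i,X_j)-Lu(X_i).
$$

**Lemma 6.** We have $\mathbb Ep(u)=0$, $\mathbb E\|p(u)\|^2\le\mathcal N_2\|u\|^2/n$ and $\mathbb E|q(u)|^2\le\mathcal N_2\|u\|^2$. Moreover,
$$
\tfrac1nMSu=S(K+\kappa)u+SKp(u)+\kappa q(u).\tag{4}
$$

*Proof.* The element $p(u)$ is a centered i.i.d. average, so (2) gives the first two claims. Conditioning on $X_i$ gives
$$
\mathbb E\,q(u)_i^2=\frac{n-1}{n^2}\big(\mathcal N_2\|u\|^2-\|Lu\|^2\big)+\frac{\|Lu\|^2}{n^2}\le\frac{\mathcal N_2\|u\|^2}n .
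$$
Since $k(\cdot,y)=(K+\kappa)L(\cdot,y)$,
$$
\frac1n\sum_ju(X_j)k(\cdot,X_j)=Ku+Kp(u)+\kappa p(u)\tag{5}
$$
pointwise. Evaluate at $X_i$, where $p(u)(X_i)=q(u)_i+u(X_i)\mathcal N_1/n$. Adding $\lambda u(X_i)$ and using (1) yields (4). ∎

We use two consequences. First take $u=r$, and write $p=p(r)$, $q=q(r)$. Note that $(K+\kappa)r=\kappa f^*$ and $Kr=\kappa Lf^*$. Applying $W$ to (4) turns its left side into (5), so
$$
h=-r+p+\kappa^{-1}Pp-Wq.\tag{6}
$$
Next take $u=e_m$, and write $p_m=p(e_m)$, $q_m=q(e_m)$. Applying $\ell_mM^{-1}$ to (4) gives
$$
\frac{\ell_m}nSe_m=v_m+\ell_mW^*p_m+\kappa\ell_mM^{-1}q_m.\tag{7}
$$

### A.2 Lower Bound

We prove part 1 of Theorem 4. Taking $C\ge4$, we may assume $\delta\le1/16$. Fix $\lambda$ with $\mathbb E\min\{Q_{n,\lambda},\varepsilon^2\}\le\delta\varepsilon^2/\sqrt n$, and set
$$
\Omega_0=\{Q_{n,\lambda}\le\varepsilon^2\},\qquad B=\mathbb E\big[\|h\|^2\mathbf 1_{\Omega_0}\big],\qquad V=\mathbb E\big[\|W\|_{\rm HS}^2\mathbf 1_{\Omega_0}\big].
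$$
Then $\mathbb P(\Omega_0)\ge1-\delta$ and $V\le\delta/\sqrt n$. The value $\kappa$ given by (1) is admissible, so it suffices to prove $B+\varepsilon^2V\ge(1-C\sqrt\delta)A(n,\kappa)$.

**Variance.** Take the scalar product of (7) with $\ell_mSe_m$ and sum over $m$. By (2), $\sum_m\ell_m^2|Se_m|^2=n\mathcal N_2$. The last term of (7) contributes $\ell_m(1-\ell_m)\langle q_m,v_m\rangle$. The Cauchy–Schwarz inequality therefore gives
$$
\mathcal N_2\le\|W\|_{\rm HS}\Big[\sqrt{n\mathcal N_2}+\sqrt{n\mathcal N_2}\Big(\sum_m\ell_m^2\|p_m\|^2\Big)^{1/2}+\Big(\sum_m\ell_m^2|q_m|^2\Big)^{1/2}\Big].
$$
By Lemma 6, the root mean square of the bracket is at most $\sqrt{n\mathcal N_2}+\mathcal N_2^{3/2}+\mathcal N_2$. Multiply by $\mathbf 1_{\Omega_0}$ and take expectations. With $y=\mathcal N_2/\sqrt n$, we obtain
$$
(1-\delta)\sqrt{\mathcal N_2}\le\sqrt{nV}\,(1+y+\sqrt y),\qquad\text{hence}\qquad(1-\delta)\sqrt y\le\sqrt\delta\,(1+y+\sqrt y).\tag{8}
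$$
Since $\|W\|_{\rm HS}$ is nonincreasing in $\lambda$, (8) also holds at every larger $\kappa$, with the same $\Omega_0$ and $V$. The second inequality excludes $y=1$. As $y$ is continuous in $\kappa$ and tends to zero at infinity, we must have $y<1$. Then (8) gives, in turn,
$$
\mathcal N_2\le11\delta\sqrt n,\qquad V\ge(1-C\sqrt\delta)\,\mathcal N_2/n.\tag{9}
$$

**Bias.** We may assume $r\ne0$. Observe that
$$
\kappa^{-1}Pr=Lf^*-WSLf^*=-h-r+WSr.
$$
Take the scalar product of (6) with $r$ and use that $P$ is self-adjoint. This gives
$$
\langle h,r+p\rangle=-\|r\|^2+\langle p,WSr\rangle-\langle r,Wq\rangle .
$$
Consequently,
$$
\|h\|\,\|r+p\|\ge\|r\|^2(1-T)_+,\qquad T=\|W\|\,\frac{\|p\|\,|Sr|+\|r\|\,|q|}{\|r\|^2}.
$$
By Lemma 6, the fraction has expectation at most $2\sqrt{\mathcal N_2}$. Hölder's inequality and (9) yield
$$
\mathbb E\big[\min\{T,1\}\mathbf 1_{\Omega_0}\big]\le\mathbb E\big[T^{2/3}\mathbf 1_{\Omega_0}\big]\le(4V\mathcal N_2)^{1/3}\le4\delta^{2/3}.
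$$
Also $\mathbb E\|r+p\|^2\le(1+11\delta)\|r\|^2$. By Cauchy–Schwarz,
$$
\sqrt{(1+11\delta)B}\ge(1-\delta-4\delta^{2/3})\|r\| .
$$
Thus $B\ge(1-C\sqrt\delta)\mathcal S(\kappa)$. Together with (9), this proves the claim. ∎

### A.3 Upper Bound

Parts 2 and 3 of Theorem 4 follow by applying the next proposition to near-minimizers of $A_n$, since $\mathcal N_2(\kappa)\le nA(n,\kappa)/\varepsilon^2$.

**Proposition 7.** Let $\kappa_0$ be admissible at $n$.

(a) If $\theta\in[1/n,1]$ and $\mathcal N_2(\kappa_0)\le c\theta^4n/\log^2n$, then $R_n\le(1+C\theta)A(n,\kappa_0)$.

(b) If $\mathcal N_2(\kappa_0)\le c\sqrt n$, then $R_n\le(1+Cn^{-1/10})A(n,\kappa_0)$. In the torus setting, this also holds for $R_n^+$.

*Proof.* For $R_n$, (b) is (a) with $\theta=n^{-1/10}$ and a smaller $c$. The claim for $R_n^+$ is proved in Appendix B.1. We prove (a).

Take $\kappa=(1+\theta)\kappa_0$ and define $\lambda$ by (1). Since $\mathcal N_2(\kappa_0)\le n/2$, (3) gives
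$$
\eta:=\lambda/\kappa\ge\theta/4,\qquad A:=A(n,\kappa)\le(1+\theta)^2A(n,\kappa_0).
$$

**Reduction to a norm comparison.** Let $\Lambda$ be the least constant such that $\|f\|^2\le\Lambda(\|f\|_n^2+\lambda\|f\|_{\mathcal F}^2)$ on $\mathcal F$. By the normal equations, $\|f\|_n^2+\lambda\|f\|_{\mathcal F}^2$ is at most $|y|^2/n$ when $f=Wy$, and equals $\lambda\langle u,f\rangle$ when $f=Pu$. Hence
$$
\|W\|^2\le\Lambda/n,\qquad\|P\|\le\lambda\Lambda .
$$
We also have $\|M^{-1}\|\le1/(n\lambda)$. Put $\Gamma=\Lambda+1/\eta$ and $\Xi(u)=\|p(u)\|+|q(u)|/\sqrt n$. Then (6) and (7) imply
$$
\|h+r\|\le\Gamma\,\Xi(r),\qquad\sqrt n\,\big|v_m-\ell_mSe_m/n\big|\le\Gamma\,\ell_m\Xi(e_m).
$$
By the triangle inequality, (2) and Lemma 6,
$$
\sqrt{Q_{n,\lambda}}\le\sqrt A+\Gamma\Theta,\qquad
\Theta^2=\Xi(r)^2+\frac{\varepsilon^2}n\sum_m\ell_m^2\Xi(e_m)^2,\qquad
\mathbb E\Theta^2\le\frac{4\mathcal N_2}nA.\tag{10}
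$$

**Bounding $\Gamma$.** Let $\mathcal H$ be the span of the $e_m$ with $\mu_m\ge\kappa$. Its dimension $N$ is at most $4\mathcal N_2$. If $N=0$, then $\Lambda\le1/\eta$ for every design, and (10) proves the result, even for $R_n^+$. Assume therefore that $N\ge1$, so that $A\ge\varepsilon^2/(4n)$. Define
$$
s=\min_{f\in\mathcal H,\ \|f\|=1}\|f\|_n^2,\qquad t=\big\|(L(X_i,X_j)/n)_{ij}\big\| .
$$
Taking traces shows that $s\le1$ and $t\le n$. Split $f\in\mathcal F$ as $f_1+f_2$, with $f_1\in\mathcal H$ and $f_2\perp\mathcal H$. Then
$$
\|f_2\|^2\le\kappa\|f\|_{\mathcal F}^2,\qquad\|f_2\|_n^2\le2\kappa t\|f\|_{\mathcal F}^2,\qquad s\|f_1\|^2\le2\|f\|_n^2+2\|f_2\|_n^2 .
$$
It follows that
$$
\Gamma\le\frac{4t+3}{\eta s}.\tag{11}
$$

We use the matrix Chernoff inequality [12, Lemmas 3.4 and 5.8]. For independent positive semidefinite matrices with $\|Z_i\|\le1$, and for $a\in\mathbb R$,
$$
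\mathbb E\operatorname{tr}\exp\Big(a\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big((e^a-1)\sum_i\mathbb EZ_i\Big).
$$
Take $a=-1$ and $Z_i=\phi_i\phi_i^\top/N$, where $\phi_i=(e_m(X_i))_{\mu_m\ge\kappa}$ has squared norm $N$. Markov's inequality gives
$$
\mathbb P(s\le1/2)\le Ne^{-n/(8N)}.\tag{12}
$$
Next take $a=1$ and $Z_i=\psi_i\psi_i^\top/n$, where $\psi_i=(\sqrt{\ell_m}\,e_m(X_i))_{m\le m_0}$, and let $m_0\to\infty$. This gives $\mathbb E[e^t-1]\le\sum_m(e^{(e-1)\ell_m}-1)\le5n$.

Hence, for $c$ small, the event $\Omega=\{s>1/2,\ t\le21\log n\}$ satisfies $\mathbb P(\Omega^c)\le Cn^{-20}$. By (10) and (11),
$$
\mathbb E[\Gamma^2\Theta^2\mathbf 1_\Omega]\le C\,\frac{\log^2n}{\theta^2}\,\frac{\mathcal N_2}n\,A\le C\theta^2A.\tag{13}
$$
The event $\Omega^c$ contributes at most $C\varepsilon^2n^{-20}\le C\theta A$ to the capped risk. This proves (a). ∎

### A.4 Proof of Theorem 3

Part 1 of Theorem 4, applied with $2\delta$, gives $A_n\le(1+C\sqrt\delta)R_n\le2R_n$. Near-minimizers $\kappa$ of $A_n$ therefore satisfy $\mathcal N_2(\kappa)\le3\delta\sqrt n$. They remain admissible at $n'$, and $A(n',\kappa)\le A(n,\kappa)$. Proposition 7(b), applied at $n'$, gives the upper bound.

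For the lower bound, put $a=n'/n$. We may assume $R_{n'}\le R_n/a^2$. Then $R_{n'}\le\delta\varepsilon^2/\sqrt{n'}$, so $A_{n'}\le(1+C\sqrt\delta)R_{n'}$. Near-minimizers $\kappa$ of $A_{n'}$ satisfy
$$
\mathcal N_2(\kappa)\le\frac{3\delta n'}{a^2\sqrt n}\le3\delta\sqrt n .
$$
Let $b=a/(1-3\delta)$. By (3), $b\kappa$ is admissible at $n$ and $A(n,b\kappa)\le b^2A(n',\kappa)$. Proposition 7(b) now yields $R_n\le(1+Cn^{-1/10})b^2A_{n'}$, as required.

Since $R^+\ge R$, the same argument applies to $R^+$ in the torus setting. ∎

## B Translation-Invariant Kernels and Examples

### B.1 Removing the Cap on the Torus

We keep the notation of Appendix A.3. Small-ball estimates are a standard route to negative moments of sample covariance matrices (see [14]). Ours comes from the Turán–Nazarov inequality [13]: there is a universal $C_0\ge1$ such that, for every trigonometric polynomial $f$ on $\mathbb T$ with at most $N$ frequencies and every $E\subset\mathbb T$ of measure $|E|>0$,
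$$
\sup_{\mathbb T}|f|\le(C_0/|E|)^{N-1}\sup_E|f| .
$$

**Lemma 8.** In the torus setting, if $1\le N\le c\sqrt n$, then $\mathbb E s^{-4}\le C$.

*Proof.* Choose $z\in\mathbb Z^d$ whose scalar products with the $N$ frequencies of $\mathcal H$ are distinct. For $f\in\mathcal H$ with $\|f\|=1$, the polynomial $w\mapsto f(x+wz)$ has unit norm in $L^2(\mathbb T)$. Apply the inequality to its sublevel sets and average over $x$. This gives
$$
\mathbb P(|f(X_1)|\le u)\le C_0u^{1/N}\qquad\text{for all }u>0.
$$

Let $C_1=12C_0$ and $u\le C_1^{-2N}$. Take a $u$-net of the unit sphere of $\mathcal H$ with at most $(3/u)^N\le u^{-2N}$ points. On $\mathcal H$ we have $\|f\|_\infty\le\sqrt N\|f\|$. So if $s\le u^2$, some net point has $\|f\|_n\le2\sqrt Nu$, and then $|f(X_i)|\le3\sqrt Nu$ for at least half of the indices. A union bound gives
$$
\mathbb P(s\le u^2)\le u^{-2N}(C_1u^{1/N})^{n/2}\le u^{n/(4N)-2N}\le u^{10},
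$$
provided $n\ge48N^2$. Splitting the expectation at $C_1^{-4N}$ and $1/2$, and using (12), we get
$$
\mathbb Es^{-4}\le5+C_1^{16N}Ne^{-n/(8N)}+16 .
$$
This is bounded when $c$ is small. ∎

We can now finish Proposition 7(b), with $\theta=n^{-1/10}$. By (2),
$$
\Xi(u)\le2n\|u\|_n+\|u\|+\|Lu\|_n .
$$
The variables $s$ and $t$ are unchanged when all inputs are translated together. Hence $\mathbb E[F(s,t)\|u\|_n^2]=\|u\|^2\,\mathbb EF(s,t)$ for every $F\ge0$. Using (11), $t\le n$, Cauchy–Schwarz and Lemma 8,
$$
\mathbb E[\Gamma^2\Theta^2\mathbf 1_{\Omega^c}]\le Cn^4\theta^{-2}A\,\mathbb E[s^{-2}\mathbf 1_{\Omega^c}]\le Cn^{-6}\theta^{-2}A\le C\theta^2A .
$$
Together with (10) and (13), this gives $\mathbb EQ_{n,\lambda}\le(1+C\theta)A$. ∎

### B.2 Proofs of Theorems 1 and 2

Write $\tau=n\lambda$, and let $k=k_1+k_2$ be the decomposition displayed in each theorem.

**Lower bounds at $n=D$.** In both examples, $\operatorname{tr}K\le2$, $\|K\|\le2/D$, and at least $cD$ eigenvalues are at least $1/D$.

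Suppose first that $\tau\ge1$. Write the kernel matrix of $k_2$ as $\Phi\Phi^\top$, where the columns of $\Phi$ are the vectors $\sqrt{\mu_m}Se_m$ for the eigenfunctions of $k_2$. Then $\|\Phi\|^2\le nk_2(x,x)\le1$. The compression of $WS$ to the span of these eigenfunctions is $\Phi^\top M^{-1}\Phi$. It has norm at most $1/2$, because $M\succeq\Phi\Phi^\top+I$. The target lies in this span, so $\|h\|\ge\varepsilon/2$ for every design.

Suppose next that $\tau\le1$. By monotonicity, it suffices to bound the variance from below at $\tau=1$. There, $\|W\|_{\rm HS}^2\le n\sum_m\mu_m^2\le4$. A character $\chi$ of the underlying group is an eigenfunction with $|S\chi|^2=n$, and
$$
\mathbb E\langle S\chi,MS\chi\rangle\le n(1+\operatorname{tr}K+n\|K\|)\le5n,\qquad|M^{-1}S\chi|^2\ge\frac{n^3}{\langle S\chi,MS\chi\rangle^2}.
$$
Summing over characters and using Jensen's inequality gives $\mathbb E\|W\|_{\rm HS}^2\ge n\sum_m\mu_m^2/25\ge c$. Thus $\mathbb E\min\{\|W\|_{\rm HS}^2,1\}\ge c/4$. The two cases prove $R_D\ge c\varepsilon^2$.

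**Upper bound in Theorem 1.** Write $X_i=(U_i,Z_i)$. There are finitely many designs, so we may let $\lambda\to0$. The limit is the minimum-norm least-squares fit $\hat a_u+\hat bz$. Using bars for averages within a level, $\hat a_u=\bar\xi_u-(\hat b-\varepsilon)\bar Z_u$ on observed levels, and $\hat a_u=0$ elsewhere. The expected risk is therefore at most
$$
3\,\mathbb E(\hat b-\varepsilon)^2+2\varepsilon^2n/D .
$$

Let $J$ be the number of levels in which both signs occur. If $J\ge1$, then $\hat b$ is conditionally unbiased, with variance $\varepsilon^2/\sum_i(Z_i-\bar Z_{U_i})^2\le\varepsilon^2/(2J)$. If $J=0$ and $j$ levels are observed, then $\hat b=\sum_u\bar Z_u\bar Y_u/(j+1/\mu)$, whose conditional mean squared error is at most $2\varepsilon^2$. Hence $\mathbb E(\hat b-\varepsilon)^2\le2\varepsilon^2\,\mathbb E(1+J)^{-1}$.

Counting the levels with exactly one sample of each sign gives
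$$
\mathbb EJ\ge\frac{n(n-1)}{4D}\Big(1-\frac1D\Big)^{n-2}\ge\frac{cn^2}D .
$$
Deleting a sample lowers $J$ by at most one, and at most $2J$ samples have this effect. The Efron–Stein inequality thus gives $\operatorname{Var}J\le2\mathbb EJ$. By Chebyshev's inequality, $\mathbb E(1+J)^{-1}\le10/\mathbb EJ\le CD/n^2$. ∎

**Upper bound in Theorem 2.** Take $\tau=D^{-1/2}$. Let $\zeta(x)=(\cos2\pi x_2,\sin2\pi x_2)$, and let $Z$ be the matrix with rows $\zeta(X_i)$. Then $f^*=\langle b^*,\zeta\rangle$ with $|b^*|^2=2\varepsilon^2$. Put
$$
G=\big((k_1(X_i,X_j))_{ij}+\tau I\big)^{-1},\qquad H=Z^\top GZ .
$$
The estimator is $g(x_1)+\langle\hat b,\zeta\rangle$, where $\hat b=(H+D)^{-1}Z^\top GY$ and $g$ is the ridge fit of $Y-Z\hat b$ with kernel $k_1$. Since $G^2\preceq G/\tau$,
$$
\mathbb E|\hat b-b^*|^2\le2\varepsilon^2\,\mathbb E\Big(\frac D{D+\lambda_{\min}(H)}\Big)^2+\frac{\varepsilon^2}{\tau D}.\tag{14}
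$$

Let $\Delta_i$ be the gap from the first coordinate of $X_i$ to the next one on the circle, which belongs to $X_{i'}$. The kernel $k_1$ is $D$-Lipschitz. With $w$ the difference of the $i$-th and $i'$-th basis vectors, Cauchy–Schwarz gives
$$
G_{ii}\ge\frac1{w^\top G^{-1}w}\ge\frac1{2D\Delta_i+2\tau}.
$$
Let $T_0$ be the sum of the right sides over $i$. Each $\Delta_i$ has density at least $cn$ on $[0,1/D]$, so
$$
\mathbb ET_0\ge c\,\frac{n^2}D\log D\ge cD(\log D)^{1/3}.
$$
Moving one input changes $T_0$ by at most $C/\tau$, so Efron–Stein gives $\operatorname{Var}T_0\le Cn/\tau^2\le CD^2$. The rows of $Z$ are centered, independent of each other and independent of $G$, with covariance $I/2$. Therefore
$$
\mathbb E\big\|H-\tfrac12(\operatorname{tr}G)I\big\|_{\rm HS}^2\le C\,\mathbb E\|G\|_{\rm HS}^2\le CD^2 .
$$
By Chebyshev's inequality, $\lambda_{\min}(H)\ge cD(\log D)^{1/3}$ outside an event of probability at most $C(\log D)^{-2/3}$. So (14) is at most $C\varepsilon^2(\log D)^{-2/3}$.

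It remains to bound $g$. On each gap, $g''=D^2g$. At distance $u$ from the left endpoint, this gives
$$
|g|\le|(Sg)_i|e^{-Du}+|(Sg)_{i'}|e^{-D(\Delta_i-u)}.
$$
Hence $\|g\|^2\le2|Sg|^2/D$. Ridge regression contracts the label vector, so $|Sg|\le|\xi|+\sqrt n\,|\hat b-b^*|$. It follows that $\mathbb E\|g\|^2\le C\varepsilon^2n/D$. The excess risk equals $\|g\|^2+|\hat b-b^*|^2/2$, which concludes the proof. ∎

**Homogeneity cannot be dropped from Theorem 3.** Let $\rho$ give mass $1/2$ to the point $0$ and mass $1/(2D)$ to each of $1,\dots,D$. Take a diagonal kernel with $k(0,0)=1/D$ and $k(u,u)=1$ otherwise, and let $f^*=\varepsilon\mathbf 1_{\{0\}}$.

As $\lambda\to0$, the estimator averages the labels at each observed point. Hence $R_n^+\le C\varepsilon^2(1/n+n/D)$, which is $O(\varepsilon^2/n)$ at $n=\lceil\sqrt D\rceil$. At $n=D$, the squared bias is at least $\varepsilon^2/8$ if $\tau\ge1$. If $\tau\le1$, each nonzero point observed exactly once contributes variance at least $\varepsilon^2/(8D)$. There are at most $D$ such points, and at least $cD$ in expectation. Thus $R_D\ge c\varepsilon^2$.

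### B.3 Proof of Theorem 5

We use the concave-majorant device familiar from interpolation theory. Extend $g$ by $g(n_0)$ below $n_0$ and by $g(n_1)(n_1/t)^2$ above $n_1$. Fix an integer $J$ with $2^J\ge n_1$. Let $\psi$ be the least concave majorant on $[0,1]$ of the origin and the points $(4^{-j},g(2^j))$, $0\le j\le J$.

By the two monotonicity assumptions, each line $x\mapsto g(2^j)(1+4^jx)$ lies above all these points. Hence $g(2^j)\le\psi(4^{-j})\le2g(2^j)$, and so $\psi(n^{-2})\asymp g(n)$ on $[n_0,n_1]$. The function $\psi$ is concave, nondecreasing and piecewise linear, with $\psi(0)=0$. It can therefore be written as
$$
\psi(x)=\sum_{j=0}^Ja_j^2\min\{1,4^jx\}.
$$

Give the frequencies $\pm j$ the eigenvalue $2^{-j}$, for $0\le j\le J$. With $D=4^{J+1}$, give the next $D/2$ pairs of frequencies the eigenvalue $1/D$. Set
$$
f^*(x)=\varepsilon a_0+\sqrt2\,\varepsilon\sum_{j=1}^Ja_j\cos2\pi jx .
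$$
For $n\in[n_0,n_1]$ and $\kappa\in[1/(2n),4/n]$,
$$
\mathcal S(\kappa)=\varepsilon^2\sum_ja_j^2(1+2^{-j}/\kappa)^{-2}\asymp\varepsilon^2\psi(n^{-2})\asymp\varepsilon^2g(n).
$$

Since $\mathcal N_1(\kappa)\ge1/(\kappa+1/D)$, every admissible $\kappa$ is at least $1/(2n)$. As $\mathcal S$ is nondecreasing, $A_n\gtrsim\varepsilon^2g(n)$. Conversely, $\operatorname{tr}K\le4$, so $\kappa=4/n$ is admissible, and
$$
\mathcal N_2(4/n)\le2\sum_j\min\{1,n2^{-j}\}^2+\frac{n^2}D\le C\log n\le Cn\,g(n).
$$
Thus $A_n\asymp\varepsilon^2g(n)$. If the constant in the hypothesis $g(t)\le c/\sqrt t$ is small enough, parts 1 and 3 of Theorem 4 give $R_n\asymp R_n^+\asymp A_n$. ∎
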